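# A SHORT PROOF OF THE ERROR EXPANSIONS FOR GAMMA KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the bias, variance and mean integrated squared error expansions for the two gamma kernel estimators of Chen (2000), with misprints corrected. The assumptions are the original ones: the density $f$ is twice continuously differentiable on $[0,\infty)$, and $f'(x)$ and $xf''(x)$ are square integrable. One argument covers both estimators, at the boundary and in the interior. Integration over the half line is justified by two facts about the shape parameter: gamma quantiles increase with it, and gamma densities have a bounded integral over shapes greater than one.

*Key words and phrases:* Boundary bias, gamma kernels, mean integrated squared error, quantile coupling.

## 1. Introduction

This paper is concerned with the two estimators $\hat f_1$ and $\hat f_2$ that Chen (2000) proposed for a probability density $f$ on $[0,\infty)$. His assumptions, which are also ours throughout, are

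$$
f\in C^2[0,\infty),\qquad \int_0^\infty f'(x)^2dx<\infty,\qquad \int_0^\infty \{xf''(x)\}^2dx<\infty. \tag{1.1}
$$

His main result is that, for sample size $n$ and bandwidth $b\to0$ with $nb\to\infty$, the mean integrated squared errors satisfy

$$
MISE(\hat f_i)=A_ib^2+Vn^{-1}b^{-1/2}+o(b^2+n^{-1}b^{-1/2}),\qquad i=1,2, \tag{1.2}
$$

where

$$
A_1=\int_0^\infty\{f'(x)+\tfrac12xf''(x)\}^2dx,\quad
A_2=\frac14\int_0^\infty\{xf''(x)\}^2dx,\quad
V=\frac1{2\sqrt\pi}\int_0^\infty x^{-1/2}f(x)\,dx.
$$

His display (4.2) has $xf'(x)$ in place of $f'(x)$ in $A_1$. This is a misprint, as his own bias formula shows. We prove (1.2) under (1.1) alone, together with the pointwise expansions that accompany it.

Chen's derivation expands the bias and the variance at each point, using a monotonicity lemma of Brown and Chen (1999) for the Stirling ratio. It then integrates, cutting the variance integral at $b^{1-\epsilon}$. The remainders are not bounded for large $x$, so the last step is incomplete. Hoffmann and Jones (2015) recover the pointwise formulae for $\hat f_1$ by replacing the kernel with a normal density and expanding $f$ in a power series. They too integrate only the leading terms. Generalized gamma kernels are treated by Hirukawa and Sakudo (2015) and by Igarashi and Kakizawa (2018). The latter, as we recall their argument, do control the integrated remainder, using cut points that are powers of $b$, a Hölder condition on $f''$ and a moment condition on $f$. Ouimet (2026) studies minimax rates for $\hat f_1$ when $f$ has compact support.

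The proof below needs no rate for the remainders, and hence no moving cut point, no separate boundary region and no further condition on $f$. It also dispenses with the lemma of Brown and Chen. We obtain one bias formula and one variance formula, each uniform on a fixed interval $[0,T]$, and bound the contribution of $(T,\infty)$ directly. For the bias, the main observation is that the point at which Taylor's formula evaluates $f''$ can be made an increasing function of $x$, so that a change of variable suffices. For the variance, the exponential series suffices. Beyond basic integration theory and standard properties of the gamma distribution, only Stirling's formula is used.

Several ingredients are borrowed. Writing the first two moments of the estimators as gamma expectations is Chen's starting point. The local bias argument is the usual fourth moment proof of Voronovskaya's theorem (Lorentz (1953)). Moving a weight inside the Taylor remainder is familiar in approximation theory, where it is commonly followed by the Hardy–Littlewood maximal inequality (Ditzian and Totik (1987)). Our change of variable instead imitates the proof of Hardy's inequality by dilations, and uses a representation by increasing processes of the kind found in Adell and de la Cal (1996).

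Section 2 defines the estimators and treats the bias, and Section 3 treats the variance. Section 4 deduces (1.2) and the optimal bandwidths.

## 2. The estimators and their bias

Let $X_1,\dots,X_n$ be independent with density $f$, and write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. By (1.1), $\|f''\|<\infty$, and the Cauchy–Schwarz inequality gives

$$
|f(y)-f(x)|\le\|f'\|\,|y-x|^{1/2}. \tag{2.1}
$$

Every interval of length one contains a point where $f\le1$, so $f$ is bounded by $1+\|f'\|$. In particular $V$ is finite. All $o$ and $O$ terms below refer to $b\to0$ with $f$ fixed, and are uniform in $n$.

Let $K_{p,c}(t)=t^{p-1}e^{-t/c}/\{c^p\Gamma(p)\}$, $t>0$, be the gamma$(p,c)$ density. Both estimators have the form

$$
\hat f_i(x)=n^{-1}\sum_{j=1}^nK_{a,b}(X_j),\qquad a=x/b+\delta,\qquad \delta=\delta_i(x/b),
$$

where $\delta_1(z)=1$ and $\delta_2(z)=\{\max(1-z/2,0)\}^2$. For $i=2$ this is Chen's shape $\rho_b(x)$, equal to $\frac14(x/b)^2+1$ for $x<2b$ and to $x/b$ otherwise. In both cases $0\le\delta\le1$, the shape $a$ is at least one and increases with $x$, and $\delta$ is constant for $x\ge2b$.

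Let $\xi_x$ be a gamma$(a,b)$ variable, so that $E\hat f_i(x)=Ef(\xi_x)$. It has mean $ab$, variance $ab^2$ and fourth central moment $3a(a+2)b^4\le9b^2(x+b)^2$. Hence

$$
E(\xi_x-x)=b\delta,\quad E(\xi_x-x)^2=bx+b^2\delta(1+\delta),\quad E(\xi_x-x)^4\le80\,b^2(x+b)^2, \tag{2.2}
$$

the last by $(u+v)^4\le8(u^4+v^4)$. Taylor's formula with integral remainder gives the exact expression

$$
Bias\{\hat f_i(x)\}=b\delta f'(x)+R_b(x), \tag{2.3}
$$

where

$$
R_b(x)=E\{(\xi_x-x)^2q(x,\xi_x)\},\qquad q(x,y)=\int_0^1s\,f''\{sx+(1-s)y\}\,ds.
$$

Fix $T>0$ and first let $x\le T$. The function $q$ is continuous on $[0,\infty)^2$, with $q(x,x)=\frac12f''(x)$. By Cauchy–Schwarz, $|q(x,y)|\le\|f''\|$ when $|y-x|\ge1$. So for each $\epsilon>0$ there is an $L$ such that

$$
|q(x,y)-\tfrac12f''(x)|\le\epsilon+L(y-x)^2\qquad(0\le x\le T,\ y\ge0).
$$

By (2.2), $|R_b(x)-\frac12bxf''(x)|\le\epsilon Tb+O(b^2)$ on $[0,T]$. As $\epsilon$ is arbitrary,

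$$
Bias\{\hat f_i(x)\}=b\{\delta f'(x)+\tfrac12xf''(x)\}+o(b)\qquad\text{uniformly on }[0,T]. \tag{2.4}
$$

This contains all of Chen's pointwise bias formulae. We have $\delta=1$ for $\hat f_1$, and $\delta=0$ for $\hat f_2$ when $x\ge2b$. For $\hat f_2$ with $x<2b$, the term in $f''$ is $O(b^2)$, and his coefficient of $bf'(x)$ is $(1-x)\delta/(1+b\delta)=\delta+O(b)$.

For $x\ge T$ we use the following inequality, valid for every Borel function $g\ge0$ and $0<s\le1$:

$$
\int_T^\infty Eg\{sx+(1-s)\xi_x\}\,dx\le\frac1s\int_{sT}^\infty g(u)\,du. \tag{2.5}
$$

To prove it, take one uniform variable $U$ on $(0,1)$ and realize each $\xi_x$ as the $U$-quantile of its distribution. Raising the shape of a gamma variable amounts to adding an independent positive variable, so $\xi_x$ is now non-decreasing in $x$. For each value of $U$, the map $x\mapsto sx+(1-s)\xi_x$ therefore sends $[T,\infty)$ into $[sT,\infty)$ and has all difference quotients at least $s$. The inverse image of an interval of length $\ell$ has length at most $\ell/s$, so the image of Lebesgue measure is at most $1/s$ times Lebesgue measure on $[sT,\infty)$. Integrating $g$ and averaging over $U$ gives (2.5).

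Take $g(u)=\{uf''(u)\}^2$ and write $Y=sx+(1-s)\xi_x$. Apply Cauchy–Schwarz jointly to the expectation and the integral in $R_b$, splitting $s=s^{-1/4}s^{5/4}$. For $x\ge b$ we obtain

$$
R_b(x)^2\le2E(\xi_x-x)^4\int_0^1s^{5/2}E\{f''(Y)^2\}\,ds\le640\,b^2\int_0^1s^{1/2}Eg(Y)\,ds,
$$

where the second step uses (2.2) and $sx\le Y$. By (2.5), for all $b\le T$,

$$
b^{-2}\int_T^\infty R_b(x)^2dx\le640\int_0^1s^{-1/2}\int_{sT}^\infty\{uf''(u)\}^2du\,ds. \tag{2.6}
$$

The right side does not involve $b$, and it tends to zero as $T\to\infty$ by (1.1) and dominated convergence.

## 3. Variance

Squaring the kernel gives

$$
K_{a,b}^2=\frac{r(a)}{b\sqrt a}\,K_{2a-1,b/2},\qquad r(a)=\frac{\sqrt a\,\Gamma(2a-1)}{2^{2a-1}\Gamma^2(a)}.
$$

By Stirling's formula, $\Gamma(z)\sim\sqrt{2\pi}\,z^{z-1/2}e^{-z}$, we have $r(a)\to1/(2\sqrt\pi)$ as $a\to\infty$. Being continuous, $r$ is therefore bounded on $[1,\infty)$, say by $C$. If $\eta_x$ is a gamma$(2a-1,b/2)$ variable, then

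$$
n\operatorname{Var}\{\hat f_i(x)\}=\frac{r(a)\,Ef(\eta_x)}{\sqrt{b(x+b\delta)}}-\{Ef(\xi_x)\}^2. \tag{3.1}
$$

In particular, for $x>0$,

$$
nb^{1/2}\operatorname{Var}\{\hat f_i(x)\}\le Cx^{-1/2}Ef(\eta_x). \tag{3.2}
$$

First let $x\le T$. The mean of $\eta_x$ is within $b/2$ of $x$, and its variance is at most $b(x+b)/2$. By (2.1), $Ef(\eta_x)\to f(x)$ uniformly on $[0,T]$. Since $f$ is bounded, (3.1) yields

$$
\operatorname{Var}\{\hat f_i(x)\}=\frac{r(a)f(x)+o(1)}{n\sqrt{b(x+b\delta)}}\qquad\text{uniformly on }[0,T]. \tag{3.3}
$$

Chen's interior and boundary formulae are two cases of (3.3). For bounded $x$,

$$
\operatorname{Var}\{\hat f_i(x)\}=
\begin{cases}
\dfrac1{2\sqrt\pi}\,n^{-1}b^{-1/2}x^{-1/2}\{f(x)+o(1)\}&\text{if }x/b\to\infty,\\[2ex]
\dfrac{\Gamma(2\alpha-1)}{2^{2\alpha-1}\Gamma^2(\alpha)}\,n^{-1}b^{-1}\{f(x)+o(1)\}&\text{if }x/b\to\kappa<\infty,
\end{cases} \tag{3.4}
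$$

where $\alpha=\kappa+\delta_i(\kappa)$. For $\hat f_1$ this is $\alpha=\kappa+1$.

For $x\ge T$ we integrate over the shape. The exponential series gives $\sum_{k\ge1}K_{k,c}(t)=1/c$ for $t>0$. Convolving with the probability density $K_{\theta,c}$ gives $\sum_{k\ge1}K_{k+\theta,c}(t)\le1/c$. Integration over $0<\theta<1$ then shows that

$$
\int_1^\infty K_{p,c}(t)\,dp\le1/c.
$$

Put $c=b/2$ and $p=2a-1$. On $x\ge2b$ we have $dx=c\,dp$, so

$$
\int_{2b}^\infty Ef(\eta_x)\,dx\le\int_0^\infty f(t)\left\{c\int_1^\infty K_{p,c}(t)\,dp\right\}dt\le1.
$$

Together with (3.2), this gives, for all $b\le T/2$,

$$
nb^{1/2}\int_T^\infty\operatorname{Var}\{\hat f_i(x)\}\,dx\le CT^{-1/2}. \tag{3.5}
$$

## 4. Global properties

Consider the two non-negative functions

$$
b^{-2}Bias^2\{\hat f_i(x)\}\qquad\text{and}\qquad nb^{1/2}\operatorname{Var}\{\hat f_i(x)\}.
$$

By (2.4) and (3.4), they converge at every $x>0$ to the functions whose integrals are $A_i$ and $V$. On $(0,T]$ and for small $b$, the first is bounded, by (2.4), and the second is at most a constant times $x^{-1/2}$, by (3.2). Dominated convergence therefore applies on $(0,T]$. By (2.3), (2.6), (3.5) and $\|f'\|<\infty$, their integrals over $(T,\infty)$ tend to zero as $T\to\infty$, uniformly in $b\le1$. Letting first $b\to0$ and then $T\to\infty$, we get

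$$
\int_0^\infty Bias^2\{\hat f_i(x)\}\,dx=b^2\{A_i+o(1)\},\qquad
\int_0^\infty\operatorname{Var}\{\hat f_i(x)\}\,dx=n^{-1}b^{-1/2}\{V+o(1)\}. \tag{4.1}
$$

Adding these proves the main result: *for every density satisfying (1.1) and for $i=1,2$,*

$$
MISE(\hat f_i)=E\int_0^\infty\{\hat f_i(x)-f(x)\}^2dx=A_ib^2+Vn^{-1}b^{-1/2}+o(b^2+n^{-1}b^{-1/2}) \tag{4.2}
$$

*as $b\to0$, uniformly in $n$.* The condition $nb\to\infty$ is not needed for the expansion.

The remaining conclusions are a matter of calculus. The derivative of $xf'(x)^2$ is $f'(x)^2+2xf'(x)f''(x)$, which is integrable by (1.1). So $xf'(x)^2$ has a limit at infinity, and the limit is zero because $\|f'\|<\infty$. Thus $\int_0^\infty xf'f''\,dx=-\frac12\|f'\|^2$, and

$$
A_1=A_2+\tfrac12\|f'\|^2>A_2>0. \tag{4.3}
$$

The inequalities are strict because no density on $[0,\infty)$ is affine. The bandwidth minimizing the leading terms of (4.2), and the error at that bandwidth as $n\to\infty$, are

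$$
b_i^*=\left(\frac V{4A_i}\right)^{2/5}n^{-2/5},\qquad
MISE^*(\hat f_i)\sim\frac5{4^{4/5}}\,V^{4/5}A_i^{1/5}\,n^{-4/5}. \tag{4.4}
$$

Under (1.1), then, both estimators attain the rate $n^{-4/5}$, and $\hat f_2$ has the strictly smaller constant. At a fixed $x>0$ with $f(x)f''(x)\ne0$, the same minimization applied to (2.4) and (3.4) gives the optimal leading mean squared error of $\hat f_2(x)$ as

$$
\frac54\left\{\frac{f(x)}{2\sqrt\pi}\right\}^{4/5}|f''(x)|^{2/5}n^{-4/5}. \tag{4.5}
$$

These conclusions differ from the printed ones in Chen (2000) in three places.

1. The misprint $xf'$ for $f'$ in his (4.2) recurs in his $b_1^*$ and $MISE^*(\hat f_1)$. The printed version cannot hold: for $f(x)=e^{-x}$ it gives the coefficient $1/16$, whereas $A_1=5/16$.
2. His (3.5) and his $MISE^*(\hat f_2)$ omit the factor $\frac14$ of the squared bias. The constant $5/4^{4/5}$ in those two formulae should be $5/4$.
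3. By (4.3) and (4.4), the bandwidths satisfy $b_1^*<b_2^*$, the reverse of the printed order.
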